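# Logarithmic lower bounds for deterministic nearest-point iterations of multivalued mappings without the type-one condition

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper examines how far the type-one condition on a multivalued mapping $S$ can be relaxed in iterations that see $S$ only through the point of $Sx$ nearest to $x$. The methods are deterministic, and $S$ is defined on the whole of an infinite-dimensional real Hilbert space. For a type-one nonexpansive mapping with a fixed point within distance $R$ of the start, $n$ evaluations are known to reduce the residual $d(x,Sx)$ to $2R/n$.

Suppose instead that $S$ has closed convex values and an unknown nonexpansive selection with such a fixed point. We prove that the optimal worst-case residual is then $(\pi+o(1))R/\log n$, and we attain it by an explicit linear iteration. If $S$ is also required to be compact-valued and nonexpansive in the Hausdorff metric, we prove the lower bound $R/(500\log^2 n)$ for large $n$. The latter examples satisfy every hypothesis that Izuchukwu, Isiogugu and Okeke (*J. Inequal. Appl.* 2019:253, 2019) place on their multivalued mappings, apart from the type-one condition. An application to variational inclusions and a planar example are included.

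**MSC:** 47H04; 47H09; 47J25; 68Q17

**Keywords:** Type-one mapping; Multivalued nonexpansive mapping; Nonexpansive selection; Oracle complexity; Hilbert's inequality; Variational inclusion problem

## 1 Introduction

Let $H$ be a real Hilbert space, and let $S$ assign to each $x\in H$ a nonempty closed convex set $Sx\subset H$. The fixed point problem for $S$ asks for $p\in H$ with

$$p\in Sp. \tag{1.1}$$

Write $P_Sx$ for the point of $Sx$ nearest to $x$, so that the residual of (1.1) at $x$ is $d(x,Sx)=\|x-P_Sx\|$. With $\mathcal H$ denoting the Hausdorff distance, $S$ is *nonexpansive* if $\mathcal H(Sx,Sy)\le\|x-y\|$ for all $x,y$.

Single-valued convergence theorems do not pass freely to this setting; for Browder's theorem, see the example of Pietramala [16]. Additional hypotheses are therefore customary. Chidume and Ezeora [3] assumed that $Sp=\{p\}$ at solutions. Shahzad and Zegeye [17] assumed that $P_S$ is nonexpansive. Isiogugu, Pillay and Osilike [8] called $S$ *type-one* if

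$$\|P_Sx-P_Sy\|\le\mathcal H(Sx,Sy)\qquad\text{for all }x,y\in H. \tag{1.2}$$

Generic convergence for compact convex values on bounded domains was studied by Bargetz, Medjic and Pirk [2].

In 2019, Izuchukwu, Isiogugu and Okeke [9] proposed a viscosity iteration for split variational inclusions combined with fixed point problems for type-one demicontractive mappings. For one mapping and no inclusions, it takes the form

$$x_{k+1}=\beta_kf_k(x_k)+(1-\beta_k)\big[(1-\lambda_k)x_k+\lambda_kP_Sx_k\big], \tag{1.3}$$

where the $f_k$ are contractions. Their full algorithm, like (1.3), uses $S$ only through $P_S$.

The speed attainable under (1.2) can be read from the following theorem of Lieder. Park and Ryu [14] showed that its rate is optimal.

**Theorem 1.1** ([12]) *Let $T:H\to H$ be nonexpansive with $Tp=p$, and let $x_{k+1}=\frac1{k+1}x_1+\frac k{k+1}Tx_k$. Then $\|x_n-Tx_n\|\le2\|x_1-p\|/n$.*

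**Remark 1.2** If $S$ is nonexpansive and type-one, Theorem 1.1 applies to $T=P_S$. Thus (1.2) does two things: it provides a nonexpansive selection of $S$, and it makes that selection the one the algorithm evaluates. The first property often holds without the second, for instance when $Sx$ is the convex hull of the values of finitely many nonexpansive mappings.

**Question** What can be achieved from evaluations of $P_S$ if (1.2) is dropped, but some nonexpansive selection with a fixed point still exists?

We treat deterministic methods in an infinite-dimensional space. The selection is assumed to have a fixed point within distance $R$ of the start, and no bounded invariant set is assumed.

First, we give a linear iteration, which needs neither $R$ nor the selection, whose least residual in $n$ steps is at most $(\pi+o(1))R/\log n$ (Theorem 3.2). Second, we show that both the order and the constant $\pi$ are optimal (Theorem 3.5). Third, we show that Hausdorff nonexpansiveness does not restore a polynomial rate. Even for convex hulls of finitely many nonexpansive mappings, every method leaves a worst-case residual of at least $R/(500\log^2n)$ for large $n$ (Theorem 3.7). Deleting (1.2) alone therefore raises the number of evaluations needed for accuracy $\varepsilon$ from $O(R/\varepsilon)$ to at least $\exp(c\sqrt{R/\varepsilon})$. We know of no earlier dimension-free bound under the selection hypothesis, and of no earlier superpolynomial lower bound for one convex-valued nonexpansive mapping.

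Several of our tools come from other subjects. The closest work in technique is that of Fishelson and Mohri [5], who use harmonic weights and the discrete Hilbert transform for online calibration; see also [18]. Exponential dependence on accuracy also appears in swap regret [4, 15]. Summing pairwise inequalities with the weights of a Laplacian is familiar from multiplier theory [19] and performance estimation [12]. Our hard operator is built from a weighted trigonometric system, in the tradition of Babenko [1] and Helson and Szegő [7], and is hidden by Nemirovsky's rotation argument [13].

## 2 Preliminaries

This section fixes the model and records three elementary facts. Logarithms are natural. A *selection* of $S$ is a mapping $T:H\to H$ with $Tx\in Sx$ for all $x$.

**Definition 2.1** For $R>0$, let $\mathcal S_R$ be the class of mappings on $H$ with nonempty closed convex values that have a nonexpansive selection $T$ with $Tp=p$ for some $\|p\|\le R$. Let $\mathcal N_R\subset\mathcal S_R$ consist of those that are also compact-valued and nonexpansive.

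An *$n$-step nearest-point method* produces $x_1,\dots,x_n\in H$, where $x_k$ is an arbitrary deterministic function of $P_Sx_1,\dots,P_Sx_{k-1}$. It may depend on $n$ and $R$. For a class $\mathcal C$, put

$$\mathcal E_n(\mathcal C)=\inf_{\text{methods}}\ \sup_{S\in\mathcal C}\ \min_{1\le k\le n}d(x_k,Sx_k).$$

No linear span condition is imposed, and an output that was not queried can be counted as one more step.

Every $S\in\mathcal N_R$ is demicontractive with coefficient $0$ in the sense of [9]. Also $I-S$ is demiclosed, as is true of every compact-valued nonexpansive mapping on a Hilbert space [11].

**Lemma 2.2** *Let $Sx$ be nonempty, closed and convex.*

(i) *For every $y\in Sx$, $\langle y-x,P_Sx-x\rangle\ge\|P_Sx-x\|^2$.*

(ii) *If $\|v\|=1$, $r>0$, $x+rv\in Sx$, and $\langle y-x,v\rangle\ge r$ for all $y\in Sx$, then $P_Sx=x+rv$.*

Both parts restate the variational characterization of the metric projection.

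For $|\zeta|<1$, set

$$\ell(\zeta)=\log\frac1{1-\zeta},\qquad a(\zeta)=\frac{\ell(\zeta)}\zeta=\sum_{k\ge0}\frac{\zeta^k}{k+1}.$$

Define $c_k,\gamma_k,w_k$ by

$$\ell(\zeta)^2=\sum_{k\ge1}c_k\zeta^k,\qquad \frac1{a(\zeta)}=1-\sum_{k\ge1}\gamma_k\zeta^k,\qquad\frac1{(1-\zeta)a(\zeta)}=\sum_{k\ge0}w_k\zeta^k.$$

Thus $c_k=\frac2k\sum_{l=1}^{k-1}\frac1l$ and $w_k=1-\gamma_1-\dots-\gamma_k$. The $\gamma_k$ are the absolute values of the Gregory coefficients, and the next lemma is classical (compare [10]).

**Lemma 2.3** *The sequence $\{\gamma_k\}$ is positive and decreasing, with sum $1$. The sequence $\{w_k\}$ is positive and decreasing, and for $k\ge2$,*

$$\frac1{\log k}-\frac1{\log^2k}\le w_k\le\frac1{\log k}.$$

*Proof* Expanding the identity $1/a(\zeta)=\int_0^1(1-\zeta)^s\,ds$ gives

$$\gamma_k=\int_0^1\frac sk\prod_{l=1}^{k-1}\Big(1-\frac sl\Big)ds,\qquad w_k=\int_0^1\prod_{l=1}^{k}\Big(1-\frac sl\Big)ds.$$

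Positivity and monotonicity follow. Since $(1-1/l)^s\le1-s/l\le e^{-s/l}$, the last product lies between $(1-s)k^{-s}$ and $k^{-s}$. Integration gives the bounds. In particular $w_k\to0$, so $\sum\gamma_k=1$. □

A real $n\times n$ matrix acts on the Hilbert sum $H^n$ with the same norm as on $\mathbb R^n$. We need the following form of Hilbert's inequality [6].

**Lemma 2.4** *Let $0<q\le1$. Put $b_{-1}=0$ and $b_l=q^{|l|}/(l+1)$ for all other integers $l$. The $n\times n$ matrix $B$ with entries $B_{kj}=b_{j-k}$ satisfies $\|B\|\le\pi$.*

*Proof* For $q=1$, the $b_l$ are the Fourier coefficients of $ie^{-i\theta}(\pi-\theta)$, $0<\theta<2\pi$. For $q<1$, they are those of its convolution with a Poisson kernel. In both cases $B$ is a section of a Toeplitz matrix whose symbol is bounded by $\pi$. □

## 3 Main results

We begin with the upper bound. Given $x_1\in H$, $\eta>0$ and $0<q\le1$, consider

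$$x_k=x_1+\eta\sum_{j=1}^{k-1}q^{k-j}c_{k-j}\,d_j,\qquad k\ge2. \tag{3.1}$$

For problem (1.1) we take $d_j=P_Sx_j-x_j$. By Lemma 2.2(i), every selection $T$ of $S$ then satisfies

$$\langle Tx_k-x_k,d_k\rangle\ge\|d_k\|^2. \tag{3.2}$$

This is the only property of the $d_k$ that we use.

**Lemma 3.1** *Let $T$ be nonexpansive with $Tp=p$, and let (3.1) and (3.2) hold for $k\le n$. Put $d=(d_k)\in H^n$ and $s_k=1-\sum_{l=1}^{k-1}\gamma_lq^l$. Then*

$$2\eta\|d\|^2\le\big\|\eta Bd+\big(s_k(p-x_1)\big)_{k=1}^n\big\|^2. \tag{3.3}$$

*Proof* Let $Z$ be the $n\times n$ matrix with ones just below the diagonal and zeros elsewhere. Put

$$\Lambda=a(qZ)^{-1}=I-\sum_{l\ge1}\lambda_lZ^l,\qquad\lambda_l=\gamma_lq^l,\qquad L=\Lambda^{\mathsf T}\Lambda.$$

The $\lambda_l$ are positive and decreasing, with sum at most $1$. Hence, for $j<k$,

$$L_{jk}=-\lambda_{k-j}+\sum_{l=1}^{n-k}\lambda_l\lambda_{k-j+l}\le0.$$

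Let $\mathbf 1=(1,\dots,1)$. The vector $\Lambda\mathbf 1=s$ has positive decreasing entries, so

$$(L\mathbf 1)_k=s_k-\sum_{l=1}^{n-k}\lambda_ls_{k+l}\ge0.$$

Thus all the weights are nonnegative in the identity

$$\|\Lambda y\|^2=\sum_{j<k}(-L_{jk})\|y_j-y_k\|^2+\sum_k(L\mathbf 1)_k\|y_k\|^2,\qquad y\in H^n.$$

Take $y_k=x_k-p$ and $g_k=Tx_k-x_k$. Since $T$ is nonexpansive and fixes $p$, the identity gives $\|\Lambda(y+g)\|\le\|\Lambda y\|$, that is,

$$2\langle\Lambda g,\Lambda y\rangle+\|\Lambda g\|^2\le0.$$

Combining this with (3.2), we get

$$\begin{aligned}
2\eta\|d\|^2&\le2\langle\Lambda g,\eta\Lambda^{-\mathsf T}d\rangle\\
&\le2\langle\Lambda g,\eta\Lambda^{-\mathsf T}d-\Lambda y\rangle-\|\Lambda g\|^2\\
&\le\|\eta\Lambda^{-\mathsf T}d-\Lambda y\|^2.
\end{aligned}$$

By (3.1), $y=\eta\,\ell(qZ)^2d-(p-x_1)_{k=1}^n$. Finally,

$$\Lambda^{-\mathsf T}-\Lambda\,\ell(qZ)^2=a(qZ)^{\mathsf T}-qZ\,\ell(qZ)=B,$$

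which gives (3.3). □

**Theorem 3.2** *Let $T$ be nonexpansive with a fixed point $p$ satisfying $\|p-x_1\|\le R$. Let (3.1) and (3.2) hold for $k\le n$.*

(i) *If $q=1$ and $\eta=1/(2\pi^2)$, then*

$$\Big(\frac1n\sum_{k=1}^n\|d_k\|^2\Big)^{1/2}\le2\pi R\Big(\frac1n\sum_{k=0}^{n-1}w_k^2\Big)^{1/2}=\frac{(2\pi+o(1))R}{\log n}.$$

(ii) *If $m>1$, $q=1-1/m$ and $\eta=1/\pi^2$, then*

$$\Big(\frac1n\sum_{k=1}^n\|d_k\|^2\Big)^{1/2}\le R\Big(\frac\pi{\log m}+\frac4m+14\sqrt{\frac mn}\Big).$$

*For large $n$ and $m=n/\log^4n$, the last bound equals $\frac{\pi R}{\log n}\big(1+O(\frac{\log\log n}{\log n})\big)$.*

*Proof* (i) Lemmas 3.1 and 2.4 give $\sqrt{2\eta}\,\|d\|\le\eta\pi\|d\|+R\|s\|$. Hence $\|d\|\le2\pi R\|s\|$. Here $s_k=w_{k-1}$, and Lemma 2.3 gives the asymptotic formula.

(ii) Expanding (3.3) and using $\eta\pi^2=1$, we find

$$\|d\|^2\le2R\|B^{\mathsf T}s\|\,\|d\|+\pi^2R^2\|s\|^2.$$

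Therefore

$$\|d\|\le R\big(\pi\|s\|+2\|B^{\mathsf T}s\|\big). \tag{3.4}$$

Put $\sigma=1/a(q)=q/\log m$. Then $0\le s_k-\sigma=\sum_{l\ge k}\gamma_lq^l\le q^k$, so $\|s-\sigma\mathbf 1\|\le\sqrt m$.

Next, $(B^{\mathsf T}\mathbf 1)_j=\sum_{l=j-n}^{j-1}b_l$. The sum of $b_l$ over all integers is $(1-q^2)a(q)$. The two omitted tails have absolute values at most $q^ja(q)$ and $q^{n+1-j}a(q)$. Consequently

$$\sigma|(B^{\mathsf T}\mathbf 1)_j|\le\frac2m+q^j+q^{n+1-j}.$$

It follows that

$$\|s\|\le\frac{\sqrt n}{\log m}+\sqrt m,\qquad\|B^{\mathsf T}s\|\le\frac{2\sqrt n}m+(2+\pi)\sqrt m.$$

Substitute these into (3.4) and use $3\pi+4<14$. □

We turn to lower bounds. The same function $a$ produces the hard instance.

**Lemma 3.3** *There are numbers $\varepsilon_n\in(0,1]$, $n\ge3$, satisfying*

$$\varepsilon_n\ge\frac\pi{\log n}\Big(1-O\Big(\frac{\log\log n}{\log n}\Big)\Big), \tag{3.5}$$

*with the following property. There exist a Euclidean space $X$ with orthonormal basis $e_1,\dots,e_{2n}$, a linear operator $U$ on $X$ with $\|U\|\le1$, and a unit vector $p_0\in X$ such that*

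$$\|\Pi_k(I-U)(p_0-z)\|\ge\varepsilon_n\qquad\text{for }1\le k\le n,\quad z\in\operatorname{span}\{e_1,\dots,e_{k-1}\}.$$

*Here $\Pi_k$ is the orthogonal projection onto $\operatorname{span}\{e_1,\dots,e_k\}$.*

*Proof* Put $\delta=1/(n\log n)$ and

$$f(\zeta)=(1-\zeta)a(\zeta)=1-\sum_{k\ge1}\frac{\zeta^k}{k(k+1)},\qquad\Phi=f+\delta.$$

The function $\Phi$ is analytic in the unit disc and continuous on its closure, where $\operatorname{Re}\Phi\ge\delta$. Write $1/\Phi=\sum_{k\ge0}\beta_k\zeta^k$, and compare the expansions

$$\frac1\Phi=\sum_{l\ge0}\frac{(1-f)^l}{(1+\delta)^{l+1}},\qquad\frac1f=\sum_{l\ge0}(1-f)^l.$$

The series $(1-f)^l$ has nonnegative coefficients and no terms of degree below $l$. Hence

$$\beta_k\ge(1+\delta)^{-k-1}w_k\ge\beta:=e^{-n\delta}w_n,\qquad0\le k<n. \tag{3.6}$$

Regard the complex $L^2$ space of the unit circle as a real Hilbert space, with inner product $\operatorname{Re}\frac1{2\pi}\int_{-\pi}^{\pi}g\bar h\,d\theta$. With $\zeta=e^{i\theta}$, define

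$$\chi=(2\operatorname{Re}\Phi)^{1/2},\qquad\xi_k=\frac{\zeta^k}\chi,\qquad\mu_k=\frac{\zeta^k\chi}\Phi,\qquad1\le k\le n.$$

Multiplication by $-\bar\Phi/\Phi$ is an isometry $V$, and $\mu_k=(I-V)\xi_k$. Since $1/\Phi$ is analytic,

$$\langle\mu_k,\xi_j\rangle=0\qquad\text{for }j<k. \tag{3.7}$$

Since $\chi^2/|\Phi|^2=1/\Phi+1/\bar\Phi$, we also have $\langle\mu_j,\mu_k\rangle=\beta_{|j-k|}$ for $j\ne k$, and $\|\mu_k\|^2=2\beta_0$. By (3.6), every convex combination of the $\mu_k$ has norm at least $\sqrt\beta$. Let $p_0$ be the unit vector in the direction of the convex combination of least norm. Then

$$\langle p_0,\mu_k\rangle\ge\sqrt\beta,\qquad1\le k\le n. \tag{3.8}$$

Choose a real $2n$-dimensional subspace $X$ containing all the $\xi_k$ and $\mu_k$. Let $U$ be the adjoint of the compression of $V$ to $X$. Then $\|U\|\le1$ and $(I-U)^*\xi_k=\mu_k$. Orthonormalize the linearly independent vectors $\xi_1,\dots,\xi_n$ in this order, and complete them to an orthonormal basis of $X$. For $z\in\operatorname{span}\{e_1,\dots,e_{k-1}\}$, (3.7) and (3.8) give

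$$\langle\Pi_k(I-U)(p_0-z),\xi_k\rangle=\langle p_0-z,\mu_k\rangle\ge\sqrt\beta.$$

All the $\xi_k$ have the same norm, so we may take $\varepsilon_n=\min\{1,\sqrt\beta/\|\xi_1\|\}$.

It remains to estimate this norm. The function $\operatorname{Re}f(e^{i\theta})$ is even, and it is continuous and positive on $(0,\pi]$. As $\theta\to0^+$,

$$\operatorname{Re}f(e^{i\theta})=\frac{\pi-\theta}2\sin\theta+(1-\cos\theta)\log\Big(2\sin\frac\theta2\Big)=\frac{\pi\theta}2+O\Big(\theta^2\log\frac1\theta\Big).$$

Thus $1/\operatorname{Re}f(e^{i\theta})-2/(\pi\theta)$ is integrable on $(0,\pi)$. Splitting the integral at $\theta=\delta$, we obtain

$$\|\xi_1\|^2=\frac1{2\pi}\int_0^\pi\frac{d\theta}{\operatorname{Re}f(e^{i\theta})+\delta}\le\frac1{\pi^2}\log\frac1\delta+O(1).$$

Together with the lower bound on $w_n$ in Lemma 2.3, this proves (3.5). □

The next lemma hides this operator from a method. It also makes the replies depend Hölder continuously on the queries, which Theorem 3.7 will need.

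**Lemma 3.4** *Let $n\ge3$, $\dim H\ge3n$ and $\varepsilon=\varepsilon_n$. Suppose that pairs $(z_k,\rho_k)\in H\times(0,\infty)$, $1\le k\le n$, are presented one at a time, each depending on the earlier replies. One can reply to the $k$th pair with a unit vector $\nu_k$ so that, at the end, there exist a linear operator $A$ with $\|I-A\|\le1$ and a unit vector $p$ satisfying, for all $j,k$,*

$$\langle A(\rho_kp-z_k),\nu_k\rangle\ge\varepsilon\rho_k, \tag{3.9}$$

$$\|\nu_j-\nu_k\|^2\le\frac{4\|z_j-z_k\|+6|\rho_j-\rho_k|}{\varepsilon\min\{\rho_j,\rho_k\}}. \tag{3.10}$$

*Proof* Take $X,U,p_0$ from Lemma 3.3. For $0\le s\le2n$, define a diagonal operator by

$$D_se_l=\min\{1,\max\{0,s-l+1\}\}\,e_l.$$

It depends continuously on $s$, with $D_0=0$, $D_k=\Pi_k$ and $D_{2n}=I$. Moreover,

$$\langle D_sy,D_{s'}y\rangle\ge\|D_sy\|^2\qquad\text{for }s\le s'. \tag{3.11}$$

At step $k$, choose a unit vector $f_k\in H$ orthogonal to $f_1,\dots,f_{k-1}$ and $z_1,\dots,z_k$. Set

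$$y_k=(I-U)\Big(\rho_kp_0-\sum_{l<k}\langle z_k,f_l\rangle e_l\Big).$$

Lemma 3.3 gives $\|D_ky_k\|\ge\varepsilon\rho_k$. Choose $s_k\in[0,k]$ such that $h_k=D_{s_k}y_k$ has norm exactly $\varepsilon\rho_k$, and reply with

$$\nu_k=\frac1{\varepsilon\rho_k}\sum_{l\le k}\langle h_k,e_l\rangle f_l.$$

After step $n$, extend the orthonormal system by $f_{n+1},\dots,f_{2n}$, orthogonal to every $z_k$. Let $W:X\to H$ be the isometry with $We_l=f_l$, and put

$$A=W(I-U)W^*,\qquad p=Wp_0.$$

The operator $I-A$ is the orthogonal sum of a copy of $U$ and an identity, so $\|I-A\|\le1$. Since $z_k\perp f_l$ for $l\ge k$, we have $A(\rho_kp-z_k)=Wy_k$. Now (3.9) follows from (3.11) with $s'=2n$.

For (3.10), assume by symmetry that $s_j\le s_k$. By (3.11),

$$\langle h_j,h_k\rangle\ge\|h_j\|^2-\|h_j\|\,\|y_j-y_k\|.$$

Hence

$$\|\nu_j-\nu_k\|^2=2-2\langle\nu_j,\nu_k\rangle\le\frac{2\big(\varepsilon|\rho_j-\rho_k|+\|y_j-y_k\|\big)}{\varepsilon\rho_k}.$$

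Since $\|A\|\le2$, we have $\|y_j-y_k\|\le2|\rho_j-\rho_k|+2\|z_j-z_k\|$. As $\varepsilon\le1$, this proves (3.10). □

**Theorem 3.5** *If $n\ge3$ and $\dim H\ge3n$, then $\mathcal E_n(\mathcal S_R)\ge\varepsilon_nR$. If $H$ is infinite-dimensional, then*

$$\mathcal E_n(\mathcal S_R)=\frac{\pi R}{\log n}\Big(1+O\Big(\frac{\log\log n}{\log n}\Big)\Big).$$

*Proof* Fix a method. When it queries $x_k$, apply Lemma 3.4 to $(x_k,R)$ and answer $u_k=x_k+\varepsilon_nR\nu_k$. By (3.10), equal queries receive equal answers. At the end, put

$$Tx=x+A(Rp-x).$$

This mapping is nonexpansive and fixes $Rp$. Let $Sx_k$ be the segment $[u_k,Tx_k]$, and let $Sx=\{Tx\}$ at all other points. Then $S\in\mathcal S_R$.

By (3.9) and Lemma 2.2(ii), $P_Sx_k=u_k$. Run on $S$, the method therefore makes these same queries, and each has residual $\varepsilon_nR$. The second assertion follows from (3.5) and Theorem 3.2(ii) with $x_1=0$. □

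**Remark 3.6**

(i) Theorem 3.5 remains true if the method is shown the entire set $Sx_k$. Take $Sx_k=\{y:\langle y-x_k,\nu_k\rangle\ge\varepsilon_nR\}$, which is determined by the reply.

(ii) The upper bound fails for selections that are merely quasi-nonexpansive. In infinite dimension, answer each new query by $x_k+R\nu_k$ with a unit vector $\nu_k\perp x_k$. Then choose $p$ of norm $R$, orthogonal to all $x_k$ and $\nu_k$. Put $Tx_k=p+R\nu_k$, and $Tx=p$ elsewhere, so that $\|Tx-p\|\le\|x-p\|$ for all $x$. With $S$ defined by segments as above, all $n$ residuals equal $R$.

The mappings just constructed need not be continuous. To obtain nonexpansive examples, we add one coordinate $t$ and encode $\nu_k$ in a small tilt of the displacement away from the $t$-axis. A method may query arbitrarily far along this axis, so the tilt decays with $|t|$ while the hidden instance expands.

**Theorem 3.7** *Let $n\ge3$ and $\dim H\ge3n+1$. For every $n$-step nearest-point method there are nonexpansive mappings $T_0,\dots,T_n:H\to H$ such that*

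$$Sx=\operatorname{conv}\{T_0x,\dots,T_nx\}$$

*belongs to $\mathcal N_R$ and $d(x_k,Sx_k)\ge\varepsilon_n^2R/4000$ for all $k\le n$. In particular, if $H$ is infinite-dimensional and $n$ is sufficiently large,*

$$\mathcal E_n(\mathcal N_R)\ge\frac R{500\log^2n}.$$

*Proof* Put $\varepsilon=\varepsilon_n$, $\kappa=1/200$, and

$$\psi_0=\kappa\varepsilon,\qquad\rho_0=\frac{\varepsilon\psi_0}4,\qquad r_0=\frac{\rho_0^2}5,\qquad b=\frac{r_0}{100\psi_0^2}=\frac{\varepsilon^2}{8000}.$$

Since $r_0/\rho_0=\varepsilon^2/4000$, a dilation reduces the claim to producing residuals at least $r_0$ when $R=\rho_0$.

Fix a unit vector $e$, and write $x=te+z=(t,z)$ with $z\perp e$. Define

$$\tau(t)=1+|t|,\qquad\phi=\tau^{-2/5},\qquad\psi=\psi_0\phi,\qquad\rho=\rho_0/\phi,$$

$$r(t)=r_0\Big(1+\int_t^\infty|\phi'(u)|\,du\Big)\in[r_0,3r_0].$$

For a query $x_k=(t_k,z_k)$, a subscript $k\ge1$ on these functions means evaluation at $t_k$. Apply Lemma 3.4 in $e^\perp$ to the pairs $(z_k,\rho_k)$, and answer

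$$u_k=x_k+r_kv_k,\qquad v_k=\frac{e+\psi_k\nu_k}{\sqrt{1+\psi_k^2}}.$$

We shall construct nonexpansive $T_0,\dots,T_n$ such that $T_0$ has a fixed point of norm $\rho_0$, $T_kx_k=u_k$ for $k\ge1$, and

$$\langle T_jx_k-x_k,v_k\rangle\ge r_k,\qquad0\le j\le n,\quad1\le k\le n. \tag{3.12}$$

This suffices. The convex hull $S$ is compact-valued, and comparing convex combinations with the same coefficients shows that it is nonexpansive. By Lemma 2.2(ii), $P_Sx_k=u_k$. Hence the answers are consistent with $S$, and the residuals are $r_k\ge r_0$.

*Step 1: the mapping $T_0$.* With $A$ and $p$ from Lemma 3.4, put

$$\sigma(t)=-\int_0^t\rho'(u)^2\,du,\qquad T_0(t,z)=\Big(t+\sigma(t),\ z+\tfrac12A\big(\rho(t)p-z\big)\Big).$$

This mapping fixes $(0,\rho_0p)$. Its second component is

$$\tfrac12(z+\rho p)+\tfrac12(I-A)(z-\rho p).$$

By convexity and the parallelogram law, an increment of this component has squared norm at most $\|\Delta z\|^2+|\Delta\rho|^2$. Since $|\rho'|\le1$, the plane curve $t\mapsto(t+\sigma(t),\rho(t))$ has squared speed $(1-\rho'^2)^2+\rho'^2\le1$. Thus $T_0$ is nonexpansive.

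We have $\sigma(t)\ge-\int_0^\infty\rho'^2=-\frac45\rho_0^2$ and $\frac12\varepsilon\psi_k\rho_k=2\rho_0^2$. Hence (3.9) gives

$$\langle T_0x_k-x_k,v_k\rangle\ge\frac{\frac65\rho_0^2}{\sqrt{1+\psi_k^2}}\ge3r_0\ge r_k.$$

This is (3.12) for $j=0$.

*Step 2: the mappings $T_j$ for $j\ge1$.* Put

$$T_jx=x+r_jv_j+b\,\frac{\|x-x_j\|e-(x-x_j)}{\max\{\tau_j/2,\|x-x_j\|\}}.$$

Then $T_jx_j=u_j$. To check nonexpansiveness, let $m=\tau_j/2$ and let $P$ be the projection onto the ball of radius $m$ about $0$. The nonexpansive mappings $y\mapsto\|y\|e$ and $y\mapsto y-Py+me$ agree on the boundary of this ball. Let $G$ equal the first inside the ball and the second outside. Splitting a segment where it crosses the sphere shows that $G$ is nonexpansive. Now

$$T_j(x_j+y)=u_j+(1-b/m)y+(b/m)G(y),$$

and $0<b/m\le2b\le1$. Thus $T_j$ is nonexpansive.

*Step 3: proof of (3.12) for $j\ge1$.* Let $D=\|x_k-x_j\|$. If $D=0$, then $\nu_j=\nu_k$ by (3.10), and (3.12) is an equality. Otherwise write

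$$t_k-t_j=(1-s)D,\qquad0\le s\le2,$$

so that $\|z_k-z_j\|\le\sqrt{2s}\,D$. Since $\psi_k\sqrt{2s}\le s/2+\psi_k^2$,

$$\langle De-(x_k-x_j),v_k\rangle\ge\frac{D(s/2-\psi_k^2)}{\sqrt{1+\psi_k^2}}\ge D\Big(\frac s4-\psi_k^2\Big).$$

Introduce

$$J=\int_{t_j}^{t_k}|\phi'(u)|\,du=\frac{r_j-r_k}{r_0},\qquad Q=\|\psi_j\nu_j-\psi_k\nu_k\|^2,\qquad\bar\phi=\max\{\phi_j,\phi_k\}\le1,$$

where the integral is oriented. Projection onto the unit ball is nonexpansive, so $\|v_j-v_k\|^2\le Q$. Therefore the quantity $E=(\langle T_jx_k-x_k,v_k\rangle-r_k)/r_0$ satisfies

$$E\ge J-\frac32Q+\frac D{\max\{\tau_j/2,D\}}\Big(\frac s{400\psi_0^2}-\frac{\phi_k^2}{100}\Big). \tag{3.13}$$

We must show that $E\ge0$. For $|t-t_j|\le\tau_j/2$ we have $\tau_j/2\le\tau(t)\le3\tau_j/2$, and hence

$$\phi(t)^2\le2\phi_j^2,\qquad\frac{\phi_j}{5\tau_j}\le|\phi'(t)|\le\frac{2\phi_j}{\tau_j}, \tag{3.14}$$

the derivative being taken for $t\ne0$. There are two cases.

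*Case 1: $D\ge\tau_j/2$.* Since $Q\le4\psi_0^2\bar\phi^2$, (3.13) gives

$$E\ge J+\frac s{400\psi_0^2}-\frac{\bar\phi}{50}.$$

If $s\ge1/2$, the middle term is at least $50$ and $J\ge-2$, so $E\ge0$.

If $s<1/2$, then $t_k-t_j\ge\tau_j/4$, and (3.14) gives $J\ge\phi_j/20$. Also $\phi_k\le\phi_j+J\le21J$. Thus $J\ge\bar\phi/21$, and again $E\ge0$.

*Case 2: $D<\tau_j/2$.* Put $h=D/\tau_j$. By (3.14),

$$J\ge h\Big(\frac{\phi_j}5-2s\Big),\qquad|\phi_j-\phi_k|\le2h\phi_j,\qquad\bar\phi^{\,2}\le2\phi_j^2.$$

We have $Q=(\psi_j-\psi_k)^2+\psi_j\psi_k\|\nu_j-\nu_k\|^2$ and $\min\{\rho_j,\rho_k\}=\rho_0/\bar\phi$. So (3.10) yields

$$Q\le\psi_0^2|\phi_j-\phi_k|^2+\frac{6\psi_0^2}\varepsilon\,\bar\phi\,|\phi_j-\phi_k|+\frac{4\psi_0^2}{\varepsilon\rho_0}\,\phi_j\phi_k\bar\phi\,\sqrt{2s}\,D.$$

The first two terms together are at most $14\kappa^2h\phi_j$. For the third, use

$$\frac{\psi_0^2}{\varepsilon\rho_0}=\frac{4\kappa^2}{\psi_0},\qquad\tau_j\phi_j^3=\sqrt{\phi_j}.$$

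These bound it by

$$32\sqrt2\,\kappa^2h\,\frac{\sqrt{\phi_js}}{\psi_0}\le23\kappa^2h\Big(\phi_j+\frac s{\psi_0^2}\Big).$$

Thus $Q\le37\kappa^2h(\phi_j+s/\psi_0^2)$. Substituting into (3.13), and using $2s\le2\kappa^2s/\psi_0^2$, we obtain

$$\frac Eh\ge\Big(\frac15-\frac1{25}-56\kappa^2\Big)\phi_j+\Big(\frac1{200}-58\kappa^2\Big)\frac s{\psi_0^2}\ge0.$$

This proves (3.12). The last assertion follows from (3.5) and $\pi^2/4000>1/500$. □

Theorems 1.1, 3.2 and 3.7 have the following direct consequence.

**Corollary 3.8** *Let $H$ be infinite-dimensional. Let $n_*$ be the least number of steps with which a nearest-point method guarantees residual at most $\varepsilon$ on $\mathcal N_R$. As $\varepsilon/R\to0$,*

$$\exp\sqrt{\frac R{500\,\varepsilon}}\ \le\ n_*\ \le\ \exp\Big((\pi+o(1))\frac R\varepsilon\Big).$$

*On the type-one members of $\mathcal N_R$, $\lceil2R/\varepsilon\rceil$ steps suffice.*

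## 4 Application to variational inclusion problems

The split problem of [9] asks for a common fixed point $x$ of mappings $S^k$ such that

$$0\in M^jx+N^jx\quad\text{and}\quad0\in Q^i(A^ix)\qquad\text{for all }i,j.$$

When all $M^j$, $N^j$ and $Q^i$ vanish and there is one mapping $S$, this is (1.1). So, once the type-one hypothesis is removed, the lower bound of Corollary 3.8 applies to every deterministic algorithm for the split problem that accesses the $S^k$ through nearest points. The algorithm may have unlimited access to the other data.

Our results also determine the cost of solving one inclusion from one-sided information. Let $M:H\to2^H$ be maximal monotone and let $N:H\to H$ be $\alpha$-inverse strongly monotone. The solutions of

$$0\in Mx+Nx \tag{4.1}$$

are the fixed points of the nonexpansive mapping $T=(I+2\alpha M)^{-1}(I-2\alpha N)$.

An *$\varepsilon$-test* responds to a point $x$ in one of two ways. It may accept $x$, provided that $\|Tx-x\|\le\varepsilon$. If it does not accept, it returns a unit vector $\nu$ with $\langle Tx-x,\nu\rangle\ge\varepsilon$.

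**Theorem 4.1** *Let $H$ be infinite-dimensional. Consider deterministic methods that access (4.1) only through an $\varepsilon$-test. Let $n(\varepsilon)$ be the least number of calls that guarantees an acceptance, for every test and every problem with a solution of norm at most $R$. Then*

$$\log n(\varepsilon)=(\pi+o(1))\frac R\varepsilon\qquad\text{as }\varepsilon/R\to0.$$

*Proof* Run (3.1) from $x_1=0$ with $d_k=\varepsilon\nu_k$ and the parameters of Theorem 3.2(ii), taking $m=n/\log^4n$. If all $n$ points are rejected, then (3.2) holds, and so $\varepsilon\le(\pi+o(1))R/\log n$. This gives the upper bound.

Conversely, suppose that $\varepsilon\le\varepsilon_nR$. Lemma 3.4 with $\rho_k=R$ supplies $n$ valid rejections for $Tx=x+A(Rp-x)$. This $T$ arises from $M=0$ and $N=(I-T)/(2\alpha)$, and $N$ is $\alpha$-inverse strongly monotone because $T$ is nonexpansive. The lower bound follows from (3.5). □

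**Remark 4.2** The exponential cost disappears in smooth convex minimization. If $I-T=\nabla\varphi$ with $\varphi$ convex, then $\nabla\varphi$ is $2$-Lipschitz and $\varphi(0)-\min\varphi\le R^2$. Each step $x\mapsto x+\varepsilon\nu/2$ lowers $\varphi$ by at least $\varepsilon^2/4$, so at most $4R^2/\varepsilon^2$ rejections occur.

## 5 Example

The difference between (1.3) and (3.1) on mappings with a nonexpansive selection is already visible in the plane. Identify $\mathbb R^2$ with $\mathbb C$, and let $Sx$ be the segment $[ix,(1+i)x]$. The rotation $Tx=ix$ is a nonexpansive selection fixing $0$, although $S$ itself is not nonexpansive. We have

$$P_Sx=(1+i)x,\qquad d(x,Sx)=|x|.$$

Start from $x_1=1$.

*Case I.* In (1.3), take $f_k=0$, $\lambda_k=\lambda\in(0,1)$, and $\beta_k\in(0,1)$ tending to $0$. Then

$$|x_{k+1}|=(1-\beta_k)\sqrt{1+\lambda^2}\,|x_k|,$$

so the residual tends to infinity.

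*Case II.* In (3.1), take $q=1$ and $\eta=1/(2\pi^2)$. The weights $c_1,c_2,\dots$ begin $0,1,1,\frac{11}{12},\frac56$, and the iteration reads

$$x_k=1+\frac i{2\pi^2}\sum_{j<k}c_{k-j}x_j.$$

By Theorem 3.2(i), the root mean square of the first $n$ residuals is at most $(2\pi+o(1))/\log n$.

## 6 Conclusion

For deterministic nearest-point methods and one convex-valued mapping, a dimension-free residual bound survives when the type-one condition is replaced by the existence of a nonexpansive selection with a fixed point. In infinite dimension, however, the optimal rate becomes $(\pi+o(1))R/\log n$. Adding compact values and Hausdorff nonexpansiveness cannot improve it beyond order $R/\log^2n$.

The upper bounds concern residuals and do not assert convergence of the iterates. The hard instances depend on the method and on $n$, and Theorem 3.7 makes no claim about methods that see the whole set $Sx$. The exact order of $\mathcal E_n(\mathcal N_R)$ between $\log^{-2}n$ and $\log^{-1}n$, and the effect of randomization, are not settled here.
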